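\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ave}{\operatorname{ave}}

\begin{document}

\begin{center}
{\Large\bf Exact Adaptive Rates for Divide and Conquer Bayesian Density Estimation with Polynomially Many Subsets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A sample of size $n$ is split at random among $J$ machines, and one posterior draw of the density from each machine is averaged. Su (2020) obtained the rate $n^{-\beta/(2\beta+1)}(\log n)^u$, $u>3/2$, for such a scheme when $J\asymp\log n$ and the smoothness $\beta$ is unknown. We keep the densities, the Hellinger loss and the averaging rule, and change the subset posterior. The resulting estimator attains the minimax rate $n^{-\beta/(2\beta+1)}$, with no logarithmic factor, for every $\beta>0$ and with $J$ a power of $n$. For $\beta>1/4$ and under a stronger moment condition, $J$ may be of order $n^{1/(4\beta+2)}$, which we prove is the exact threshold for adaptation by averaging. For $\beta>2$ we show that the admissible power must depend on the moment condition even when $\beta$ is known, because the subset draws are nonnegative. We also show that averaged Dirichlet process mixtures of normals cannot achieve our bound.
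\end{abstract}

\noindent\underline{\bf Some Key Words}: Adaptation, Dirichlet process, Divide and conquer, Hellinger distance, Posterior contraction rate.

\section{Introduction}

When a sample is too large for one machine, a Bayesian analysis can be run on pieces of it. The $n$ observations are dealt at random to $J$ machines, $m=n/J$ to each. Every machine computes a posterior, and the results are merged. The simplest merging rule, which goes back to consensus Monte Carlo (Scott et al., 2016), averages one draw from each subset posterior. It suits density estimation, since an average of densities is a density.

Su (2020) studied this rule with a Dirichlet process mixture of normals on each machine. For the locally $\beta$-H\"older densities of Shen et al.\ (2013), the main theorem of that paper gives the rate $n^{-\beta/(2\beta+1)}(\log n)^u$, with an exponent $u>3/2$, provided $J\asymp\log n$. With so few subsets a single machine already has this rate. The theorem therefore leaves open whether averaging can recover the information spread over many machines.

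For known smoothness, in regression and white noise, it can: each machine should undersmooth (Zhang et al., 2015; Szab\'o and van Zanten, 2019). The latter paper also shows that tuning by marginal likelihood fails, and Banerjee et al.\ (2019) show that averaging locally tuned estimators can damage the maximal risk. Adaptive Bayesian methods have since been obtained by splitting the data spatially (Szab\'o et al., 2023) or by adding a second round of communication (Kal et al., 2025). Cai and Wei (2022) determine the communication cost of adaptation in white noise.

The closest result to ours is that of Szab\'o and van Zanten (2022). In white noise with $L_2$ loss, they find that $n^{1/(4\beta+2)}$ machines is the boundary for adapting while transmitting the minimal number of bits. We borrow their idea that a machine can test for a signal which it cannot estimate. Their central machine takes a median of the local truncation levels, and their lower bound concerns bits, so neither result is about plain averaging. These works also do not meet the main difficulties here: the draws must be nonnegative, and the loss is weighted by an unknown density that tends to zero.

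We construct subset posteriors whose average has the exact minimax rate at every density covered by Su (2020), with polynomially many subsets and no shared tuning (Theorem~\ref{main}). Two lower bounds, valid for all averages of subset densities, describe how many subsets are possible (Theorems~\ref{adapt} and~\ref{positive}). Our subset posterior is not the normal mixture posterior of Su (2020), and Proposition~\ref{dpmn} shows that a change is necessary.

Section~\ref{model} specifies the method, Section~\ref{theory} gives the theory, and Section~\ref{disc} lists what remains open. The longer proofs are in the Appendix.

{\bf Notations}. $\mathrm{DP}(M,G)$ is the Dirichlet process with mass $M$ and base distribution $G$. The $N(0,\sigma^2)$ density is $\phi_\sigma$, and $\phi=\phi_1$. We put $\epsilon_n=n^{-\beta/(2\beta+1)}$. The positive constants $c,C$, and those hidden in $\lesssim$, may depend on fixed parameters but not on $n$, $J$ or the true density within its class.

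\section{Model Specification}\label{model}

\subsection{Background}

Let $X_1,\dots,X_n$ be independent with density $f_0$ on $\mathbb R$. The subset prior of Su (2020) is
\begin{equation}\label{su}
f(x)=\int\phi_\sigma(x-\mu)\,P(d\mu),\qquad P\sim\mathrm{DP}(M/J,G),\qquad \sigma\sim\pi_J\propto\pi^{1/J},
\end{equation}
where $\pi$ is a prior density for $\sigma$. Averaging reduces variance and leaves bias unchanged. We therefore need subset draws whose resolution suits the sample size $n$, although each machine sees only $m$ points.

We place the prior $\mathrm{DP}(M/J,G)$ directly on the sampling distribution, and map its conjugate posterior (Ferguson, 1973) to densities. This is a projection posterior in the sense of Chakraborty and Ghosal (2022). Each machine selects its map from a held-out part of its own data. The mass $M>0$ is fixed and $G$ is arbitrary.

\subsection{A projected Dirichlet process posterior}\label{alg}

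Let $F$ be the standard Cauchy distribution function. We work with $U_i=F(X_i)$, which have law $P_0$ and density $p$ on $(0,1)$, and transform $G$ in the same way. Assume $n\ge64$ and $J\le\sqrt n$, and put
\[
\ell=\lceil\log_2n\rceil,\qquad l_0=1\vee\lceil2\log_2J\rceil,\qquad \nu=\lfloor m/4\rfloor,\qquad \eta=\ell^6/\nu .
\]
For $l_0\le l\le\ell+1$, the \emph{cells} of level $l$ are the dyadic intervals of length $2^{-l}$, and
\[
r_l=\lfloor\ell/(2l)\rfloor,\qquad \kappa_l=(r_l+1)^2\le\ell^2,\qquad\lambda_l=2^l/n .
\]
Let $e_{Ik}$ be the Legendre polynomial of degree $k$ on a cell $I$, with $\sup_I|e_{Ik}|=1$. For a finite signed measure $Q$ and $u$ in a cell $I$ of level $l$, define
\[
K_lQ(u)=\frac1{|I|}\sum_{k=0}^{r_l}(2k+1)e_{Ik}(u)\int_Ie_{Ik}\,dQ,\qquad H_lQ(u)=\frac{Q(I)}{|I|}.
\]
On $L_2$ these are the orthogonal projections onto piecewise polynomials and onto histograms. Note that $|K_lQ|\le\kappa_l|Q|(I)/|I|$ on $I$.

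Each machine forms four disjoint parts of its data, each of size $\nu$, and proceeds as follows.

\emph{Step 1.} Let $\hat P$ be the empirical distribution of the first part. A cell $I$ of level $l$ is \emph{dense} if $\hat P(I)\ge\eta$. It is \emph{regular} if it is dense and $|K_l\hat P-H_l\hat P|\le H_l\hat P/2$ on $I$. Let $A_l$ be the linear operator equal to $K_l$ on regular cells and to $H_l$ on the others.

\emph{Step 2.} For $z\in(0,1)$, let $\Phi_l(z)\in L_2(0,1)$ equal $(H_l\hat P)^{-1/2}(A_{l+1}-A_l)\delta_z$ on the dense cells of level $l$, and zero elsewhere. Compute
\begin{equation}\label{ustat}
\frac1{\nu(\nu-1)}\sum_{i\ne i'}\langle\Phi_l(U_i),\Phi_l(U_{i'})\rangle
\end{equation}
from the second part and from the third part, and let $\hat D_l$ be the smaller value. In the manner of Lepski (1991), let $\hat l$ be the least $l\in[l_0,\ell]$ such that $\hat D_k\le\lambda_k$ for all $l\le k<\ell$. The threshold $\lambda_k$ involves $n$, not $m$.

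\emph{Step 3.} Draw $P$ from the posterior of $\mathrm{DP}(M/J,G)$ given the fourth part. Return $A_{\hat l}P$ if it is nonnegative, and $H_{\hat l}P$ otherwise.

\subsection{A combined density estimator}\label{comb}

Both operators in Step 3 preserve the mass of each cell, so machine $j$ returns a density $p^{[j]}$. On the original scale it is $f^{[j]}=(p^{[j]}\circ F)F'$. The combined draw is
\begin{equation}\label{avg}
\bar f=J^{-1}\sum_{j=1}^Jf^{[j]},
\end{equation}
and $\bar\Pi_n$ denotes its law given the data. Nothing in the construction depends on the smoothness or the tails of $f_0$.

\section{Theoretical results}\label{theory}

\subsection{Preliminary definitions}

Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use that $h^2$ is convex, $h^2\le2$ and $\|f-g\|_1\le2h(f,g)$. As in Su (2020), $W_2$ is the Wasserstein distance built on $h$. The risk is
\[
\cR_n(f_0)=E_{f_0}W_2^2(\bar\Pi_n,\delta_{f_0})=E_{f_0}h^2(\bar f,f_0).
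\]
An \emph{averaging scheme} is any rule of the form \eqref{avg} in which $f^{[j]}$ is a density computed from the $j$th subset and independent random numbers. The computation may depend on $j$, $n$ and $J$. Its risk is defined by the same formula.

Let $\beta>0$, $s>2\beta$, $0<\tau\le1$, and let $r$ be the largest integer strictly below $\beta$. The class $\cF=\cF(\beta,s,\tau,R)$ consists of the $r$ times differentiable densities $f$ for which some function $L$ satisfies
\begin{gather}
|f^{(r)}(x+y)-f^{(r)}(x)|\le L(x)|y|^{\beta-r}\qquad(x\in\mathbb R,\ |y|\le1),\label{holder}\\
\int_{f>0}\big(\rho^s+e^{|x|^\tau}\big)f\le R,\qquad
\rho=1+(L/f)^{1/\beta}+\sum_{k=1}^r\big(|f^{(k)}|/f\big)^{1/k}.\notag
\end{gather}
Condition (C3) of Su (2020), taken from Shen et al.\ (2013), requires a global form of \eqref{holder}, an exponential-type tail bound, and these moments with $s=2\beta+\epsilon$. Every density satisfying it thus lies in $\cF(\beta,2\beta+\epsilon,\tau,R)$ for some $\tau$ and $R$.

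In all lower bounds, $R$ exceeds a constant depending on $\beta$ and $s$. No estimator then has maximal risk $o(\epsilon_n^2)$ over $\cF$, by the standard application of Assouad's lemma to the family \eqref{cube} below (Tsybakov, 2009, Chapter~2).

\subsection{Main theorems}

Fix $0<\alpha<\min\{s/(s+1),2\beta\}$ and put
\[
\lambda=\epsilon_n^2+J^2/n+m^{-\alpha}.
\]
The first theorem says that a subset draw has squared bias of order $\lambda$ and variance of order $J\lambda$. Let $\cT_j$ denote the first three parts of subset $j$.

\begin{thm}\label{subset}
Let $f_0\in\cF$, $J\le\sqrt n$, and $n$ be sufficiently large. There is a set $B\subset(0,1)$, with $P_0(B)\lesssim\lambda$ and $p>0$ off $B$, for which the following holds. For each $j$ there are an event $\cE_j$, determined by $\cT_j$ and of probability at least $1-n^{-2}$, and a random function $\tilde p_j$ built from the data and random numbers of machine $j$. On $\cE_j$, the function $g^{[j]}=E(\tilde p_j\mid\cT_j)$ is a density and
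\begin{enumerate}
\item[(a)] $E\{h^2(g^{[j]},p)\mid\cE_j\}\lesssim\lambda$ and $E(\lambda_{\hat l_j}\mid\cE_j)\lesssim\lambda$;
\item[(b)] $E(\|p^{[j]}-\tilde p_j\|_1\mid\cT_j)\lesssim\lambda$;
\item[(c)] $\var\{\tilde p_j(u)\mid\cT_j\}\lesssim J\{\lambda g^{[j]}(u)+\lambda_{\hat l_j}p(u)\}$ for $u\notin B$.
\end{enumerate}
\end{thm}

The next lemma shows that averaging removes the factor $J$ in Hellinger loss, without a lower bound on $p$.

\begin{lemma}\label{combine}
Let $(p^{[j]},\tilde p_j)$, $j\le J$, be independent pairs of random functions on $(0,1)$ such that $p^{[j]}$ and $g^{[j]}=E\tilde p_j$ are densities. Suppose that off a set $B$ we have $p>0$ and $\var\tilde p_j\le J(vg^{[j]}+v_jp)$, for constants $v,v_j\ge0$. Then the average $\bar p$ of the $p^{[j]}$ satisfies
\[
Eh^2(\bar p,p)\lesssim v+P_0(B)+\frac1J\sum_j\big\{v_j+h^2(g^{[j]},p)+E\|p^{[j]}-\tilde p_j\|_1\big\}.
\]
\end{lemma}

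\begin{proof}
For $x,y\ge0$, $z>0$ and real $w$,
\begin{equation}\label{point}
(\sqrt x-\sqrt z)^2\lesssim|x-w|+\frac{(w-y)^2}{y+z}+(\sqrt y-\sqrt z)^2 .
\end{equation}
Indeed, we may assume $w\ge0$, and then $(\sqrt x-\sqrt w)^2\le|x-w|$. If $y\ge z$, use $(\sqrt w-\sqrt y)^2\le(w-y)^2/y$. If $y<z$, use $(\sqrt w-\sqrt z)^2\le(w-z)^2/z\le2(w-y)^2/z+8(\sqrt y-\sqrt z)^2$.

Let $\tilde p,\bar g,\bar v$ be the averages of $\tilde p_j,g^{[j]},v_j$. Off $B$, apply \eqref{point} with $(x,w,y,z)=(\bar p,\tilde p,\bar g,p)$. Since $\var\tilde p\le v\bar g+\bar vp$, the middle term has mean at most $v+\bar v$. On $B$,
\[
E\int_B(\sqrt{\bar p}-\sqrt p)^2\le P_0(B)+E\|\bar p-\tilde p\|_1+\int_B\bar g,
\]
and $\int_B\bar g\le2P_0(B)+2h^2(\bar g,p)$. Convexity of $h^2$ and of the $L_1$ norm finishes the proof.
\end{proof}

\begin{thm}\label{main}
For all $\beta>0$, $s>2\beta$ and $J\le\sqrt n$, the estimator of Section~\ref{comb} satisfies
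\begin{equation}\label{bound}
\sup_{f_0\in\cF}E_{f_0}W_2^2(\bar\Pi_n,\delta_{f_0})\lesssim n^{-2\beta/(2\beta+1)}+J^2/n+m^{-\alpha}.
\end{equation}
In particular, the left side is $O(n^{-2\beta/(2\beta+1)})$ whenever
\[
J=O(n^{1/(4\beta+2)})\quad\text{and}\quad J=O(n^\gamma)\ \text{ for some }\ \gamma<\gamma_*=\frac{\min\{2\beta,\ 1-2\beta/s\}}{2\beta+1}.
\]
If $\beta>1/4$ and $s>4\beta$, the first condition suffices.
\end{thm}

\begin{proof}
As $h^2\le2$, we may take $n$ large and discard the event that some $\cE_j$ fails, which has probability at most $1/n$. Apply Lemma~\ref{combine} conditionally on $\cT_1,\dots,\cT_J$, with $v=C\lambda$ and $v_j=C\lambda_{\hat l_j}$. Taking expectations and using Theorem~\ref{subset} gives \eqref{bound}.

Next, $\gamma<\gamma_*$ is equivalent to $(1-\gamma)\min\{s/(s+1),2\beta\}>2\beta/(2\beta+1)$. So $\alpha$ can be chosen with $m^{-\alpha}=o(\epsilon_n^2)$. Finally, $\gamma_*>1/(4\beta+2)$ when $\beta>1/4$ and $s>4\beta$.
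\end{proof}

Since $\gamma_*>0$, Theorem~\ref{main} applies with $J\asymp\log n$, and with a power of $n$, to every density satisfying (C3). For example, $\beta=1$ and $s>4$ allow $J\asymp n^{1/6}$. The average then has rate $n^{-1/3}$, whereas the minimax rate for a single machine is $n^{-5/18}$.

\subsection{Limits on the number of subsets}

The density $\phi$ is infinitely smooth, so a scheme that is rate optimal for some smoothness above $\beta$ has risk $o(\epsilon_n^2)$ at $\phi$. With many subsets, this alone rules out optimality at smoothness $\beta$.

\begin{thm}\label{adapt}
Let $\beta>0$ and $s>2\beta$, and consider any averaging scheme.
\begin{enumerate}
\item[(i)] If $J\gtrsim n^{1/(4\beta+2)}$ and $\cR_n(\phi)=o(\epsilon_n^2)$, then $\sup_\cF\cR_n/\epsilon_n^2\to\infty$.
\item[(ii)] If $J\ge n^{\zeta+1/(4\beta+2)}$ and $\cR_n(\phi)\le n^{-\zeta}\epsilon_n^2$ for some $\zeta>0$, then $\sup_\cF\cR_n\gtrsim n^c\epsilon_n^2$ for some $c>0$ and all large $n$.
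\end{enumerate}
\end{thm}

\begin{cor}\label{sharp}
Let $\beta>1/4$ and $s>4\beta$. An averaging scheme with $\sup_\cF\cR_n=O(\epsilon_n^2)$ and $\cR_n(\phi)=o(\epsilon_n^2)$ exists if and only if $J=o(n^{1/(4\beta+2)})$.
\end{cor}

\begin{proof}
For sufficiency, apply \eqref{bound} to $\cF$, and to a class with larger $\beta$ and $s$ that contains $\phi$. For necessity, apply Theorem~\ref{adapt}(i) along a subsequence.
\end{proof}

The exponent $\gamma_*$ tends to zero as $s\downarrow2\beta$. For $\beta>2$ this is unavoidable, even if all the parameters of $\cF$ are known.

\begin{thm}\label{positive}
For all large $n$ and all $J\le n$, every averaging scheme satisfies
\[
\sup_{f_0\in\cF}\cR_n(f_0)\gtrsim n^{-s/(s+1)}J^{(s-4)/(10s+10)}.
\]
Hence, if $\beta>2$ and $J\asymp n^\gamma$, attaining the rate $\epsilon_n$, even up to logarithms, requires
\[
\gamma\le\frac{10\,(s-2\beta)}{(s-4)(2\beta+1)} .
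\]
\end{thm}

For fixed $\beta>2$, Theorems~\ref{main} and~\ref{positive} show that the best exponent is of exact order $s-2\beta$ as $s\downarrow2\beta$. The obstruction lies in regions of low density. There each machine sees only isolated points, and the average inherits the $n^{-4/5}$ barrier familiar from nonnegative kernels (Rosenblatt, 1956).

Finally, under the prior \eqref{su}, averaging improves on the minimax rate of one machine by at most a logarithmic factor.

\begin{proposition}\label{dpmn}
Let the $f^{[j]}$ be posterior draws under \eqref{su}. Suppose that $G$ has a density bounded away from zero near the origin, and that $0<\sup_{(0,1]}\pi_J\lesssim\inf_{[1,2]}\pi_J$. The prior $\pi_J$ may be improper if the posterior is proper. Then, for all large $m$,
\[
\sup_{f_0\in\cF}\cR_n(f_0)\gtrsim(m\sqrt{\log m})^{-2\beta/(2\beta+1)} .
\]
\end{proposition}

The condition on $\pi_J$ holds for the inverse gamma choice of Su (2020). That estimator therefore loses a power of $n$ whenever $J$ is a power of $n$. Even for $J\asymp\log n$, its maximal risk is at least $c\,\epsilon_n^2(\log n)^{\beta/(2\beta+1)}$.

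\section{Discussions}\label{disc}

Plain averaging can give the exact adaptive rate with polynomially many subsets, provided each machine chooses its resolution by testing against the noise level of the full sample. Corollary~\ref{sharp} settles the admissible number of subsets for $\beta>1/4$ and $s>4\beta$. Outside this range our upper and lower exponents do not coincide, and the best exponent remains open. The lower bounds concern averaging only, and do not restrict rules in which the central machine does further smoothing.

Our subset posterior uses an empirically selected map. We do not know whether a fully hierarchical prior on densities can reach the same threshold. The four-way split and the cutoff $\eta$ were chosen for the proofs, and we make no claim about finite-sample performance or the coverage of credible sets.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
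\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{subsection}{0}\setcounter{equation}{0}\setcounter{lemma}{0}

\subsection{Proof of Theorem \ref{subset}}

Fix $t\in(2\beta,s)$ with $t/(t+1)>\alpha$. Put $b=\beta\wedge1$, $\xi=\ell^{-2}m^{-\alpha}$ and $p_I=P_0(I)/|I|$.

\begin{lemma}\label{approx}
There are numbers $\omega_I\in(0,1]$ such that, summing over the cells of any level $l$,
\begin{equation}\label{omega}
\sum_IP_0(I)\,\omega_I^t\lesssim2^{-lt}.
\end{equation}
If $\omega_I<1$, then on $I$ we have $0<p_I/2\le p\le2p_I$ and $|p-p_I|\lesssim p_I\omega_I^b$. Moreover, for each $d\ge0$, some polynomial of degree at most $d$ is then within $Cp_I\omega_I^{\beta\wedge(d+1)}$ of $p$ on $I$, with $C$ independent of $d$.
\end{lemma}

\begin{proof}
Write $x(u)=F^{-1}(u)$, so that $p(u)=f_0(x(u))x'(u)$. Fix $u$ with $p(u)>0$, and put $x=x(u)$ and $\tilde\rho=\tilde\rho(u)=(1+x^2)\rho(x)$. Let $T$ be the Taylor polynomial of degree $r$ of $y\mapsto f_0(x+y)/f_0(x)$ at zero. Its $k$th coefficient is at most $\rho(x)^k$ in absolute value. By \eqref{holder}, its remainder is at most $(\rho(x)|y|)^\beta$ for $|y|\le1$.

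Since $x'=\pi(1+x^2)$, the $k$th derivative of $x(\cdot)$ is a polynomial of degree $k+1$ in $x(\cdot)$. For $|v|\le c/\tilde\rho$ we therefore have $u+v\in(0,1)$, and $y(v)=x(u+v)-x$ satisfies
\[
|y(v)|\le C(1+x^2)|v|\le1/\rho(x),\qquad |y^{(k)}(v)|+\frac{|y^{(k+1)}(v)|}{y'(0)}\le C_k(1+x^2)^k\quad(k\ge0).
\]
By the chain and product rules, $\Psi(v)=T(y(v))y'(v)/y'(0)$ satisfies $|\Psi^{(k)}|\le C_k\tilde\rho^k$ on this range. Also $\Psi(0)=1$ and $|p(u+v)/p(u)-\Psi(v)|\lesssim(\tilde\rho|v|)^\beta$. The Taylor polynomial of $\Psi$ of degree $d\wedge r$ thus approximates $p(u+v)/p(u)$ within $C(\tilde\rho|v|)^{\beta\wedge(d+1)}$. For $d=0$ this polynomial is $1$.

Set $\omega_I=\min\{1,C_0|I|\inf_{I\cap\{p>0\}}\tilde\rho\}$, with $C_0$ large and $\inf\emptyset=\infty$. If $\omega_I<1$, the assertions follow by expanding at a point of $I$ where $\tilde\rho$ is at most twice its infimum. Finally, $\int\tilde\rho^tp\lesssim1$ by H\"older's inequality, because $t<s$ and all moments of $f_0$ are bounded. This gives \eqref{omega}.
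\end{proof}

Call a cell \emph{light} if $P_0(I)\le8\eta$. At every level,
\begin{equation}\label{light}
\sum_{I\text{ light}}P_0(I)\,\omega_I^{2b}\lesssim\eta^{t/(t+1)}+\eta^{2b}\lesssim\xi .
\end{equation}
To see this, put $\delta=2^{-l}$. The light cells have total mass $\mu\lesssim1\wedge(\eta/\delta)$. By \eqref{omega} and H\"older's inequality, the sum is at most $\min\{\mu,C\delta^{2b}\mu^{1-2b/t}\}$. This is $O(\eta^{t/(t+1)})$ for $\delta\ge\eta^{1/(t+1)}$, and $O(\eta^{2b})$ for $\delta\le\eta$. In between, $\delta^{2b}(\eta/\delta)^{1-2b/t}$ is monotone in $\delta$ and takes these two values at the endpoints. The last inequality in \eqref{light} holds because both exponents exceed $\alpha$ and $m\ge\sqrt n$.

We now fix a machine and drop the index $j$.

\medskip\noindent\emph{1. The first part of the data.}
Let $\cE$ be the event that, for all levels $l$, all cells $I$ of level $l$ and all $k\le r_l$,
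\begin{equation}\label{conc}
\Big|\int_Ie_{Ik}\,d(\hat P-P_0)\Big|\le\frac{P_0(I)\vee\eta}{20\,\ell^2}.
\end{equation}
By Bernstein's inequality, each of these $O(n\ell)$ inequalities fails with probability at most $2e^{-c\nu\eta/\ell^4}=2e^{-c\ell^2}$. So $\cE$ has probability at least $1-n^{-2}$ for large $n$. From now on we condition on the first part and assume $\cE$.

Both $|\hat P(I)-P_0(I)|$ and $|I|\sup_I|K_l\hat P-K_lP_0|$ are at most $(P_0(I)\vee\eta)/20$. On a dense cell this forces $P_0(I)\ge19\eta/20$, so both errors are at most $P_0(I)/19$. Writing $g_l=A_lP_0$, we obtain three facts.
\begin{enumerate}
\item[(F1)] Dense cells have $\hat P(I)\asymp P_0(I)\ge\eta/2$. All other cells are light.
\item[(F2)] $p_I/3\le g_l\le2p_I$ on every cell $I$ of level $l$. In particular, $g_l$ is a density.
\item[(F3)] If $P_0(I)\ge2\eta$ and $|K_lP_0-p_I|\le p_I/4$ on $I$, then $I$ is regular.
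\end{enumerate}

\medskip\noindent\emph{2. Bias at a fixed level.}
The mean of \eqref{ustat} is
\[
D_l=\sum_{I\text{ dense}}\int_I\frac{(g_{l+1}-g_l)^2}{H_l\hat P}.
\]
We claim that, for $l_0\le l\le\ell$ and some constant $C_1\ge1$,
\begin{align}
h^2(g_l,g_{l+1})&\lesssim D_l+\xi,\label{incr}\\
D_l+h^2(g_l,p)&\le C_1(\epsilon_n^2+\xi)\qquad\text{if }\lambda_l\ge\epsilon_n^2.\label{fine}
\end{align}
On a cell $I$ of level $l$, both $A_l$ and $A_{l+1}$ are orthogonal projections of $L_2(I)$ that fix the constants. So, when $\omega_I<1$, Lemma~\ref{approx} gives
\begin{equation}\label{proj}
\Delta_I:=\frac1{p_I}\int_I\{(g_l-p)^2+(g_{l+1}-p)^2\}\lesssim P_0(I)\,\omega_I^{2b}.
\end{equation}
Such a cell contributes $O(\Delta_I)$ to each of $h^2(g_l,g_{l+1})$, $h^2(g_l,p)$ and $D_l$. By (F1) and (F2), an arbitrary cell contributes $O(P_0(I))$ to each.

By (F1) and (F2) again, the dense cells contribute $O(D_l)$ to $h^2(g_l,g_{l+1})$. The other cells are light, so they contribute $O(\xi)$ by \eqref{proj} and \eqref{light}. This proves \eqref{incr}.

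In \eqref{fine} we have $2^l\ge n^{1/(2\beta+1)}$, so $r_l$ and $r_{l+1}$ are bounded. Let $c_0<1$ be a small constant. Cells with $\omega_I\ge c_0$ have total mass $O(2^{-lt})=O(\epsilon_n^2)$. Light cells with $\omega_I<c_0$ contribute $O(\xi)$. On any remaining cell, $|p-p_I|\le Cc_0^bp_I$, and both halves have mass at least $P_0(I)/4\ge2\eta$. For $c_0$ small, (F3) shows that the cell and both its halves are regular. Hence $\Delta_I\lesssim P_0(I)\omega_I^{2\{\beta\wedge(r_{l+1}+1)\}}$. By \eqref{omega} and H\"older's inequality, these terms sum to at most
\[
C\,2^{-2l\beta}+C\,2^{-2l(r_{l+1}+1)}\lesssim\epsilon_n^2+1/n,
\]
because $2(l+1)(r_{l+1}+1)>\ell$ and $r_{l+1}$ is bounded. This proves \eqref{fine}.

\medskip\noindent\emph{3. The selected level.}
For $z$ in a dense cell $I$, the function $\Phi_l(z)$ is supported in $I$ and $\|\Phi_l(z)\|_2^2\lesssim\kappa_l/P_0(I)$. For other $z$ it vanishes. Thus, for independent $U,U'\sim P_0$,
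\[
E\langle\Phi_l(U),E\Phi_l(U')\rangle^2\lesssim\kappa_lD_l,\qquad E\langle\Phi_l(U),\Phi_l(U')\rangle^2\lesssim\kappa_l^22^l.
\]
By the variance formula for $U$-statistics and $1/\nu\lesssim J/n$, the variance of \eqref{ustat} is at most
\begin{equation}\label{var}
C\Big(\frac{\kappa_lD_l}\nu+\frac{\kappa_l^22^l}{\nu^2}\Big)\lesssim\kappa_l^2\,\frac{J^2}{2^l}\,(\lambda_lD_l+\lambda_l^2).
\end{equation}
Here $J^2\le2^l$, since $l\ge l_0$.

Let $l_*$ be the least $l\ge l_0$ with $\lambda_l\ge2C_1(\epsilon_n^2+\xi)$. Then $\lambda_{l_*}\lesssim\lambda$, and $c\ell\le l_*\le\ell$ for large $n$. Consequently
\begin{equation}\label{kappa}
\kappa_l\lesssim(l_*/l)^2\le(1+l_*-l)^2\quad(l\le l_*),\qquad\kappa_l\lesssim1\quad(l\ge l_*).
\end{equation}

For $l\ge l_*$, \eqref{fine} gives $D_l\le\lambda_l/2$. Chebyshev's inequality, applied to each of the two independent copies of \eqref{ustat}, gives $\Pr(\hat D_l>\lambda_l)\lesssim(J^2/2^l)^2$. Since $\hat l=l+1$ implies $\hat D_l>\lambda_l$,
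\[
E\lambda_{\hat l}\le\lambda_{l_*}+C\sum_{l\ge l_*}\lambda_l(J^2/2^l)^2\lesssim\lambda_{l_*}\lesssim\lambda .
\]

For any $l$ with $D_l>2\lambda_l$, Chebyshev's inequality and \eqref{var} give $\Pr(\hat D_l\le\lambda_l)\lesssim\kappa_l^2\lambda_l/D_l$. So $D_l\Pr(\hat D_l\le\lambda_l)\lesssim\kappa_l^2\lambda_l$ in all cases. Now $\hat D_l\le\lambda_l$ whenever $\hat l\le l<l_*$. The triangle inequality, \eqref{incr}, Minkowski's inequality and \eqref{kappa} yield
\[
\big[E\{h^2(g_{\hat l},g_{l_*})1(\hat l<l_*)\}\big]^{1/2}\lesssim\sum_{l_0\le l<l_*}\big(\kappa_l\lambda_l^{1/2}+\xi^{1/2}\big)\lesssim\lambda_{l_*}^{1/2}+\ell\xi^{1/2}\lesssim\lambda^{1/2}.
\]
Together with \eqref{fine} at level $\hat l\vee l_*$, this gives $Eh^2(g_{\hat l},p)\lesssim\lambda$.

\medskip\noindent\emph{4. The posterior draw.}
Condition on $\cT$, and let $U_1,\dots,U_\nu$ be the fourth part. The posterior draw $P$ can be represented as the normalization of $\Gamma_0+\Gamma_1$. Here $\Gamma_1=\sum_iY_i\delta_{U_i}$ with independent standard exponential $Y_i$, and $\Gamma_0$ is an independent gamma process whose total mass $Y_0$ has the $\mathrm{Gamma}(M/J,1)$ law. Let $P_1$ be the normalization of $\Gamma_1$, which is the Bayesian bootstrap of Rubin (1981), and put $\tilde p=A_{\hat l}P_1$. Then $E(\tilde p\mid\cT)=g_{\hat l}$, so part 3 proves (a).

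Bernstein's inequality, in its moment form, shows that \eqref{conc} also holds for $\Gamma_1/\nu$ in place of $\hat P$, with probability at least $1-n^{-2}$. In that case, (F1) and (F2) give, on every regular cell of level $\hat l$,
\[
|I|\,K_{\hat l}\Gamma_1\ge\nu P_0(I)(1/3-1/19)\ge\ell^6/8,\qquad |I|\,|K_{\hat l}\Gamma_0|\le\ell^2Y_0 .
\]
Since $\Pr(Y_0>\ell^4/8)\le2^Me^{-\ell^4/16}$, the machine returns $A_{\hat l}P$ with probability at least $1-2n^{-2}$. The total variation norm of $P-P_1$ is at most $2Y_0/\sum_{i\ge0}Y_i$, whose mean is at most $2M/(J\nu)\lesssim1/n$. The operator $A_{\hat l}$ has norm at most $\ell^2$ from measures to $L_1$. The expectation in (b) is therefore $O(\ell^2/n)=O(\epsilon_n^2)$.

The weights of $P_1$ are independent of the $U_i$, and their squares have expected sum $2/(\nu+1)$. So, for $u$ in a cell $I$ of level $l=\hat l$,
\[
\var\{\tilde p(u)\mid\cT\}\le\frac2\nu\int\{A_l\delta_z(u)\}^2p(z)\,dz\le\frac2\nu\kappa_l^22^lp_I\lesssim J\kappa_l^2\lambda_lp_I .
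\]
Let $B$ be the union of the cells of level $l_*$ with $\omega_I=1$. It is nonrandom, and $P_0(B)\lesssim2^{-l_*t}\le\epsilon_n^2$. If $l\le l_*$, then $\kappa_l^2\lambda_l\lesssim\lambda$ by \eqref{kappa}, and $p_I\le3g_l(u)$ by (F2). If $l>l_*$ and $u\notin B$, then $\kappa_l\lesssim1$, and $p_I\le4p(u)$ by Lemma~\ref{approx}. This proves (c). \qed

\subsection{Proof of Theorem \ref{adapt}}

The following lemma places all our test densities in $\cF$.

\begin{lemma}\label{member}
Let $f$ be a fixed smooth positive density, proportional to $\phi$ outside a compact set. Let $0<a\le1\le k$, and let $u$ be smooth with $|u|\le1/2$ and $\|u^{(i)}\|_\infty\lesssim ak^i$ for $i\le r+1$. Then $f(1+u)$ satisfies \eqref{holder} with an $L$ for which $\int\rho^sf(1+u)\lesssim A^s$, where $A=1\vee a^{1/\beta}k$.
\end{lemma}

\begin{proof}
We have $\|u^{(i)}\|_\infty\lesssim A^i$ for $i\le r$, and $|u^{(r)}(x+y)-u^{(r)}(x)|\lesssim ak^r(1\wedge k|y|)\le A^\beta|y|^{\beta-r}$. Also $|f^{(i)}(x+y)|\lesssim e^{2|x|}f(x)$ for $|y|\le1$ and $i\le r+1$. Leibniz's rule gives $\rho(x)\lesssim Ae^{C|x|}$, and the claim follows.
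\end{proof}

The proof of the theorem combines the usual mixture bound from nonparametric testing (Ingster and Suslina, 2003) with a constrained risk argument in the spirit of Brown and Low (1996).

Take a smooth $\psi\ne0$ with compact support in $(0,1)$, $\int\psi=0$ and $|\psi|\le1/10$. For an integer $k$, let $a=k^{-\beta}$ and $\psi_i(x)=\psi(kx-i+1)$. By Lemma~\ref{member}, the densities
\begin{equation}\label{cube}
f_\theta=\phi+a\sum_{i=1}^k\theta_i\psi_i,\qquad\theta\in\{-1,1\}^k,
\end{equation}
lie in $\cF$. Put $\delta_0^2=\cR_n(\phi)$, $\delta_1^2=\max_\theta\cR_n(f_\theta)$ and $k_n=n^{1/(2\beta+1)}$. We show that if $\delta_0\le\epsilon_n$, $k\le k_n$ and $ma^2\le A\sqrt k$ for a constant $A$, then
\begin{equation}\label{trade}
2\delta_1\ge a\big\{\|\psi\|_2^2-C_A\,\delta_0\sqrt{n/k}\big\}.
\end{equation}

Let $\Lambda_{j\theta}$ be the likelihood ratio of $f_\theta$ to $\phi$ on subset $j$, and let $\ave$ denote the uniform average over signs. Put $W_{ji}=\ave_\theta\theta_i\Lambda_{j\theta}$, $V_i=\sum_jW_{ji}$ and $V=\sum_iV_i\psi_i$. Under $\phi$ the $W_{ji}$ are centered, and the machines are independent. Therefore
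\begin{equation}\label{ident}
E_\phi\int(\bar f-\phi)V=\ave_\theta E_{f_\theta}\int(\bar f-\phi)\sum_i\theta_i\psi_i\ge a\|\psi\|_2^2-2\delta_1 .
\end{equation}
Write $\bar f-\phi=2\sqrt\phi(\sqrt{\bar f}-\sqrt\phi)+(\sqrt{\bar f}-\sqrt\phi)^2$ and $H=h(\bar f,\phi)$. The integral on the left of \eqref{ident} is at most $2H(\int V^2\phi)^{1/2}+H^2\max_i|V_i|$. Fix an even $q$ with $(q-2)\beta\ge2\beta+1$, so that $\delta_0^{q-2}k\le1$. By H\"older's inequality and $H^2\le2$, the left side of \eqref{ident} is at most
\begin{equation}\label{upper}
2\big(\delta_0+\delta_0^{2-2/q}k^{1/q}\big)\max_i(E_\phi V_i^q)^{1/q}\le4\delta_0\max_i(E_\phi V_i^q)^{1/q}.
\end{equation}

For $d\in\{2,q\}$ and independent sign vectors $\theta^1,\dots,\theta^d$,
\[
E_\phi W_{ji}^d=\ave\ \theta_i^1\cdots\theta_i^d\Big(1+\sum_{i'=1}^kb_{i'}\Big)^m,\qquad
b_{i'}=\int\phi\,\Big\{\prod_{e=1}^d\big(1+a\theta_{i'}^e\psi_{i'}/\phi\big)-1\Big\}.
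\]
The $b_{i'}$ are independent and centered, and $|b_{i'}|\lesssim a^2/k$ because $\int\psi=0$. Deleting $b_i$ from the sum makes the average zero. With or without $b_i$, the quantity raised to the power $m$ is the integral of a positive function. The mean value theorem, $1+x\le e^x$ and Hoeffding's lemma thus give
\[
E_\phi W_{ji}^d\lesssim\frac{ma^2}k\exp\Big(\frac{Cma^2}k+\frac{Cm^2a^4}k\Big)\le C_A\frac{ma^2}k .
\]
Rosenthal's inequality states that $E_\phi V_i^q\le C_q\{(\sum_jE_\phi W_{ji}^2)^{q/2}+\sum_jE_\phi W_{ji}^q\}$. Since $na^2/k\ge1$, it gives $(E_\phi V_i^q)^{1/q}\le C_Aa\sqrt{n/k}$. Now \eqref{ident} and \eqref{upper} imply \eqref{trade}.

Take $k=\lceil vk_n\rceil$ with $0<v\le1/2$. Then
\[
ma^2/\sqrt k\le v^{-2\beta-1/2}\sqrt{k_n}/J,\qquad\delta_0\sqrt{n/k}\le v^{-1/2}\delta_0/\epsilon_n .
\]
In case (i), fix $v$. The first quantity is bounded and the second tends to zero. Hence $\liminf\delta_1/\epsilon_n\ge v^{-\beta}\|\psi\|_2^2/2$, and we let $v\downarrow0$. In case (ii), take $v=n^{-c}$ with $c$ small. Both quantities tend to zero, and $\delta_1\gtrsim n^{c\beta}\epsilon_n$. \qed

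\subsection{Proof of Theorem \ref{positive}}

We first treat machines holding one observation each, using the test functions of Korovkin (1960) for positive operators. Let $\chi:\mathbb R\to[0,1]$ be smooth with period $1/2$, vanish near $0$, and equal $1$ on a set $\Omega\subset[0,1]$ of measure $1/2$. Define three densities on $[0,1]$ by
\[
q_0=1,\qquad q_1(y)=1+\tfrac12\chi(y)\cos2\pi y,\qquad q_2(y)=1+\tfrac12\chi(y)\sin2\pi y .
\]

\begin{lemma}\label{korovkin}
Let $S=\sum_{j=1}^NT_j$, where $T_j$ is a nonnegative function on $[0,1]$ computed from one observation $Y_j$ and independent random numbers. Let $E_e$ denote expectation when the $Y_j$ are independent with density $q_e$. Then
\[
\delta:=\sum_{e=0}^2E_e\|S-q_e\|_1\ge N^{-2/5}/160 .
\]
\end{lemma}

\begin{proof}
Put $v=N^{-1/5}/4$. We may assume $\delta\le v^2/10$, since otherwise the claim holds. Let $K(x,y)=\sum_jE\{T_j(x)\mid Y_j=y\}\ge0$, so that $E_eS(x)=\int K(x,y)q_e(y)\,dy$.

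For $x\in\Omega$, the function $Q_x(y)=1-\chi(y)\cos2\pi(x-y)$ is nonnegative and vanishes at $y=x$. It is a linear combination of $q_0,q_1,q_2$ with coefficients at most $5$ in absolute value. Hence $\int_\Omega\int K(x,y)Q_x(y)\,dy\,dx\le5\delta$. Moreover, $Q_x(y)\ge8v^2$ when the distance from $x$ to $y$ modulo $1$ exceeds $v$.

Let $B_j(x)$ indicate that $Y_j$ is within $v$ of $x$ modulo $1$. Under $q_0$ it has mean $2v$, and
\begin{equation}\label{cov}
\int_\Omega\sum_j\cov_0\{T_j(x),B_j(x)\}\,dx\ge(1-2v)\Big(\frac12-\delta\Big)-\frac{5\delta}{8v^2}\ge\frac18 .
\end{equation}
Put $z=N^{-2/5}$, $Z(x)=\exp\{\mathrm iz\sum_jB_j(x)\}$ and $\varphi=1-2v+2ve^{\mathrm iz}$. By independence and the identity $e^{\mathrm izB_j}=1+(e^{\mathrm iz}-1)B_j$,
\[
E_0\big[\{S(x)-1\}\{Z(x)-E_0Z(x)\}\big]=\varphi^{N-1}(e^{\mathrm iz}-1)\sum_j\cov_0\{T_j(x),B_j(x)\}.
\]
Here $|\varphi|^2\ge1-2vz^2=1-1/(2N)$, so $|\varphi|^{N-1}\ge1/2$. Also $|e^{\mathrm iz}-1|\ge z/2$ and $|Z|=1$. Integrating over $\Omega$ and using \eqref{cov} gives $2\delta\ge z/32$, which suffices.
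\end{proof}

Now set
\[
k=\big\lceil(n/\sqrt J)^{1/(s+1)}\big\rceil,\qquad w=k^{-s},\qquad x_n=2\sqrt{\log n}.
\]
Let $f_1$ be a density as in Lemma~\ref{member} that equals a constant $c_1\le1$ on $[0,1]$. For $\theta\in\{0,1,2\}^k$, let $u_\theta(x)=q_{\theta_i}(kx-i+1)-1$ on $[(i-1)/k,i/k]$, and let $u_\theta=0$ off $[0,1]$. Consider the mixture
\[
f_\theta(x)=(1-w)\phi(x)+w\,\{f_1(1+u_\theta)\}(x-x_n).
\]
For $d\ge1$, the map $(y,f)\mapsto|y|^df^{1-d}$ is convex and homogeneous of degree one, hence subadditive. Applying this to each term of $\rho$, and using Lemma~\ref{member} with $a=1$, gives $\int\rho^sf_\theta\lesssim1+wk^s=2$. The tail integral is bounded because $we^{x_n}\to0$. So $f_\theta\in\cF$.

Give $\theta$ the uniform prior and fix $i$. Call an observation \emph{marked} if it comes from the second component and lies in $C_i=x_n+[(i-1)/k,i/k]$. This has probability $wc_1/k\le\sqrt J/n$, whatever $\theta$ is. The probability that some machine has two marked points is at most $J(m\sqrt J/n)^2/2=1/2$. The probability of more than $4\sqrt J$ marked points is at most $1/4$. With probability at least $1/4$, neither happens.

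Condition on the marks, the unmarked observations and the other coordinates of $\theta$. These are jointly independent of $\theta_i$. On the event just described, the restriction of $\bar f/(wc_1)$ to $C_i$, with $C_i$ mapped onto $[0,1]$, has the form in Lemma~\ref{korovkin} with $N\le4\sqrt J+1$. The machines with no marked point together form one term that ignores its observation. The expected $L_1(C_i)$ distance from $\bar f$ to the second term of $f_\theta$ is therefore at least $c(w/k)J^{-1/5}$.

Let $D$ be the $L_1$ distance between $\bar f$ and $f_\theta$ on $[x_n,x_n+1]$. The first term of $f_\theta$ has mass at most $n^{-2}=o(wJ^{-1/5})$ there. Summing over $i$ gives $ED\gtrsim wJ^{-1/5}$, where $E$ includes the prior. As $f_\theta$ has mass at most $2w$ on this interval, the Cauchy--Schwarz inequality gives $D^2\le2h^2(\bar f,f_\theta)(4w+D)$. The function $D\mapsto D^2/(4w+D)$ is convex and increasing. By Jensen's inequality,
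\[
Eh^2(\bar f,f_\theta)\gtrsim wJ^{-2/5}\asymp(\sqrt J/n)^{s/(s+1)}J^{-2/5}=n^{-s/(s+1)}J^{(s-4)/(10s+10)} .
\]
The bound on $\gamma$ follows by comparing exponents with $\epsilon_n^2$. \qed

\subsection{Proof of Proposition \ref{dpmn}}

Put
\[
k=512\,(m\sqrt{\log m})^{1/(2\beta+1)},\quad a=k^{-\beta},\quad\sigma_0=\frac{2\sqrt{\log m}}k,\quad K=\Big\lfloor\frac1{64\sigma_0}\Big\rfloor .
\]
For large $m$ we have $ma^2\le K/2$. Also $\log m=o(K)$ and $K\log m=o(m)$. By Lemma~\ref{member}, $f_0(x)=\phi(x)(1+a\sin kx)$ lies in $\cF$. We first show that the expected subset posterior probability of $\{\sigma\le\sigma_0\}$ is $O(1/m)$.

Let $T$ be the event that at least half of the $m$ observations can be covered by $K$ intervals of length $2\sigma_0$. On $T$, there are $K$ observations such that at least $m/2-K$ others lie within $2\sigma_0$ of one of them. Since $f_0\le1$ and $4K\sigma_0\le1/16$,
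\[
{\Pr}_{f_0}(T)\le m^K2^m16^{-(m/2-K)}\le e^{-cm}.
\]

Let $Q_\sigma$ be the prior predictive law of the subset given $\sigma$. The number $K_m$ of distinct latent locations is a sum of independent Bernoulli variables with means $(M/J)/(M/J+i)$, $0\le i<m$. Hence $Ee^{K_m}\lesssim m^{2M}$. If $\sigma\le\sigma_0$, each observation independently falls within $\sigma_0$ of its location with probability above $2/3$. Markov's and Hoeffding's inequalities give $Q_\sigma(T^c)\lesssim m^{2M}e^{-K}+e^{-cm}\lesssim m^{2M}e^{-K}$.

Scale $\pi_J$ so that its infimum on $[1,2]$ is $1$. To bound the marginal likelihood from below, keep only the case $K_m=1$, which has prior probability at least $cm^{-M}$. Restrict further to $\sigma\in[1,1+1/m]$ and to locations with $|\mu|\le1/m$ and $\mu\sum_iX_i\ge0$. There $\prod_i\phi_\sigma(X_i-\mu)\ge c\prod_i\phi(X_i)$. So the marginal likelihood is at least $cm^{-M-2}\prod_i\phi(X_i)$.

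The ratio $\Lambda=\prod_i(f_0/\phi)(X_i)$ has mean at most $e^{ma^2}$ under $f_0$, so $\Pr_{f_0}(\Lambda>me^{K/2})\le1/m$. Applying Fubini's theorem on $T^c\cap\{\Lambda\le me^{K/2}\}$ gives
\[
E_{f_0}\Pi(\sigma\le\sigma_0\mid X_1,\dots,X_m)\le e^{-cm}+\frac1m+Cm^{M+3}e^{K/2}\sup_{\sigma\le\sigma_0}Q_\sigma(T^c)\lesssim\frac1m .
\]

A normal location mixture $f$ with $\sigma>\sigma_0$ has $|\int f(x)\sin kx\,dx|\le e^{-\sigma_0^2k^2/2}=m^{-2}$. Hence $E|\int\bar f(x)\sin kx\,dx|\lesssim1/m$. On the other hand, $\int f_0(x)\sin kx\,dx=a(1-e^{-2k^2})/2$, and $ma\to\infty$. Thus $E\|\bar f-f_0\|_1\gtrsim a$, and $\cR_n(f_0)\gtrsim a^2$. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Ann. Statist.} 47, 720--757.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

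Cai, T. T. and Wei, H. (2022). Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. \emph{Ann. Statist.} 50. arXiv:2107.00179.

Chakraborty, M. and Ghosal, S. (2022). Rates and coverage for monotone densities using projection-posterior. \emph{Bernoulli} 28, 1093--1119.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kal, N., Szab\'o, B., Guhaniyogi, R., Pillai, N. and Pati, D. (2025). Adaptive divide and conquer with two rounds of communication. arXiv:2508.17073.

Korovkin, P. P. (1960). \emph{Linear Operators and Approximation Theory}. Hindustan Publishing.

Lepski, O. V. (1991). Asymptotically minimax adaptive estimation I. \emph{Theory Probab. Appl.} 36, 682--697.

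Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. \emph{Ann. Math. Statist.} 27, 832--837.

Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9, 130--134.

Scott, S. L., Blocker, A. W., Bonassi, F. V., Chipman, H. A., George, E. I. and McCulloch, R. E. (2016). Bayes and big data: the consensus Monte Carlo algorithm. \emph{Int. J. Manag. Sci. Eng. Manag.} 11, 78--88.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika} 100, 623--640.

Su, Y. (2020). A divide and conquer algorithm of Bayesian density estimation. arXiv:2002.07094.

Szab\'o, B., Hadji, A. and van der Vaart, A. (2023). Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.

Szab\'o, B. and van Zanten, H. (2019). An asymptotic analysis of distributed nonparametric methods. \emph{J. Mach. Learn. Res.} 20. arXiv:1711.03149.

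Szab\'o, B. and van Zanten, H. (2022). Distributed function estimation: adaptation using minimal communication. \emph{Math. Stat. Learn.} 5. arXiv:2003.12838.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{J. Mach. Learn. Res.} 16, 3299--3340.

\endgroup
\end{document}
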